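# N Averages in Õ(N + χ) Short Messages: Learning Under Distributed Features over Undirected Time-Varying Networks with Spectral Gap 1/χ

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are split among networked agents, every gradient evaluation needs network-wide sums. On a time-varying network with spectral gap $1/\chi$, consensus spends about $\chi$ scalars per link on each sum. We show that this price can be paid once for many sums. We assume symmetric doubly-stochastic combination matrices that have gap at least $1/\chi$ at every iteration and do not depend on the agents' random choices. An agent may send different messages to different neighbors. Our randomized algorithm computes $N$ averages in $\tilde O(N+\chi)$ iterations with messages of polylogarithmic length, or in $\tilde O(\chi)$ iterations with messages of length $\tilde O(1+N/\chi)$. The number of agents enters only through logarithms, and both bounds are worst-case optimal up to polylogarithmic factors. As a consequence, a smooth strongly convex risk with $N$ samples and condition number $\kappa$ can be minimized with $\tilde O(N+\sqrt{N\kappa}+\chi\sqrt\kappa)$ scalars per link, compared with $\tilde O(\chi(N+\sqrt{N\kappa}))$ using consensus.

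**Index Terms.** Distributed features, time-varying networks, consensus, clipped diffusion, cut-matching game, variance reduction.

## I. Introduction and Problem Formulation

In many learning tasks, each of $K$ agents measures its own attributes of the same $N$ samples. Agent $k$ holds a block $h_{n,k}$ of every feature vector $h_n$, the labels $\gamma_n$, and a block $w_k$ of the model. The agents seek the minimizer $w^\star$ of

$$R(w)=\frac1N\sum_{n=1}^N Q\Big(\sum_{k=1}^K h_{n,k}^{\mathsf T}w_k;\gamma_n\Big)+\sum_{k=1}^K r(w_k).\tag{1}$$

They are coupled only through the scores $\sum_k h_{n,k}^{\mathsf T}w_k$. The communication cost of learning is therefore governed by the cost of computing many sums.

Ying, Yuan, and Sayed [1] solve (1) on a fixed network by combining variance reduction with a pipeline of consensus steps. Their pipeline delivers one score per iteration, but each of its stages adds a scalar to every message. If the spectral gap is $1/\chi$, their rate bound amounts to at least order $N\chi$ scalars per link, whatever the depth.

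We ask whether a network can deliver about one sum per transmitted scalar, after a delay no longer than that of a single consensus run. On a fixed graph, a spanning tree does this. We show that it remains possible, up to polylogarithmic factors, when the graph may change completely at every iteration.

### A. Related Works

Decentralized methods for (1) and for related coupled problems appear in [1]–[3]. On fixed graphs, Chebyshev acceleration lowers the cost of an average from $\chi$ to $\sqrt\chi$ [4], and tree-based methods remove the spectral gap from the bandwidth cost [5]–[7].

On time-varying graphs neither device is available in general. For sums of smooth strongly convex costs, the optimal number of rounds of first-order methods is $\tilde\Theta(\chi\sqrt\kappa)$ [8], and the methods attaining it send a full vector in every round. Acceleration has been studied under restrictions on how the graph varies [9]. Compressed gossip [10], [11] shortens the messages, but its guarantees on total communication still multiply the vector length by a power of $\chi$.

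Distributed computing studies the related task of delivering many items to all nodes of a dynamic network. Network coding pipelines this task optimally when messages can hold long coefficient vectors [12]. The bounds in [13], [14] for forwarding algorithms grow polynomially with $K$. We know of no earlier averaging method for time-varying networks whose cost is additive in $N$ and $\chi$.

### B. Novelty and Contributions

Theorem 1 computes $N$ averages in $\tilde O(T)$ iterations with messages of length $\tilde O(1+N/T)$, for any $T\ge\chi$. It requires no relation between $N$, $K$, and $\chi$, and no bound on the degrees. Theorem 2 is a matching worst-case lower bound. Theorem 3 applies the method to (1). All three concern undirected networks with a gap at every iteration, chosen independently of the agents' random choices.

Several ingredients are borrowed:

- Choosing cuts by random projections comes from the cut-matching game of Khandekar, Rao, and Vazirani [15].
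- Clipped diffusion is a fractional form of the local load balancing in [16], [17].
- Our signed weights telescope as in randomized multilevel Monte Carlo [18], and the final ratio is that of push-sum [19].
- Localizing a function by a partition of unity is a standard spectral technique; see, e.g., [20].
- The outer optimization method is mini-batch loopless Katyusha [21]–[23].

The main new steps are a convergence bound for clipped diffusion in which mixing time and congestion add (Lemma 2), and a sum-preserving reduction of averaging to the spreading of tokens.

*Notation:* $U=\mathbb 1\mathbb 1^{\mathsf T}/K$, $[t]_+=\max(t,0)$, and $\mathrm{clip}_c(t)=\max(-c,\min(c,t))$. The norm $\|\cdot\|$ is Euclidean or spectral. For a transition matrix $P$, the entry $P(k,v)$ is the probability of moving from $v$ to $k$. The symbol $\tilde O$ hides powers of the logarithms of $K,N,T,\chi,\kappa,1/\epsilon,1/\delta$, where $\epsilon$ is the accuracy and $\delta$ the failure probability.

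## II. Preliminary Naïve Solution

### A. Networked Agent Model

At iteration $i$, the network is an undirected graph with a nonnegative, symmetric, doubly-stochastic combination matrix $A_i=[a_{k\ell}]$. Each agent knows the weights of its current links and sends one message on each. All messages of an iteration are sent simultaneously. The agents know $K$, $N$, and $\chi$, and nothing about future graphs.

As in [1], message length is counted in scalars. Theorem 1 also bounds the bits per scalar. The *cost per link* is the sum, over all iterations, of the length of the longest message.

### B. Naïve Solution

Suppose agent $k$ holds $d_{1,k},\dots,d_{N,k}$, and all agents want

$$\bar d_n=\frac1K\sum_k d_{n,k},\qquad n=1,\dots,N.\tag{2}$$

They can run, for each $n$, the lazy consensus recursion

$$x\leftarrow\tfrac12(I+A_i)x.\tag{3}$$

This takes $\tilde O(\chi)$ iterations and costs $\tilde O(N\chi)$ per link.

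### C. Limitations

Staggering the $N$ runs in a pipeline leaves their total cost unchanged. Carrying the values on random walks does not help either, since each walk takes about $\chi$ steps to mix. Sampling a few agents for each $n$ is cheap, but it changes the sum. We will instead move tokens along net flows, and sample in a way that preserves the sum exactly.

## III. Spreading Tokens with Little Traffic

Fix $T\ge\chi$ and $\epsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $C$, let

$$\Lambda=\big\lceil C\ln\big(2KNT/(\epsilon\delta)\big)\big\rceil .$$

A *token* is a packet of $O(1)$ scalars.

### A. Clipped Diffusion Strategy

For $x\in[-1,1]^K$ and a capacity $c>0$, consider

$$\phi_{k\ell}=\mathrm{clip}_c\big(\tfrac12a_{k\ell}(x_k-x_\ell)\big),\qquad x_k\leftarrow x_k-\sum_{\ell\ne k}\phi_{k\ell}.\tag{4}$$

This scalar recursion can steer any number of tokens. A token starting at $k$ takes the sign $\pm$ with probability $(1\pm x_k)/2$. At each iteration, a token of sign $\pm$ at $k$ moves to $\ell$ with probability

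$$[\pm\phi_{k\ell}]_+/(1\pm x_k),\tag{5}$$

where $0/0=0$. Suppose one token starts at every agent. By induction, the expected number of tokens of sign $\pm$ at $k$ is always $(1\pm x_k)/2$. These two numbers add to one, so the transition matrix of a token is doubly stochastic.

Agent $k$ need not know $x_\ell$ before transmitting. It *offers* the token to at most one neighbor, choosing $\ell$ with probability

$$\min\{\tfrac12a_{k\ell}(1\pm x_k),\,c\}/(1\pm x_k),\tag{6}$$

which is at least (5). It attaches $x_k$ and a uniform random number. After the exchange, both ends use this number to accept the offer with the probability that yields (5). With one token starting at every agent, the expected number of offers on a directed link is at most $c$ per iteration.

### B. Stirring Algorithm

We want the tokens ending at each agent to come from about $V$ different agents. Let $P$ be the transition matrix of the moves made so far. A Gaussian test vector, transported by $P$, reveals which rows of $P$ still differ. We use it to initialize (4).

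> **Algorithm 1: Stir($V$).** Set $c=V/T$.
>
> If $V\ge T$, every token takes $\lceil2\chi\Lambda\rceil$ steps of the random walk (3). Otherwise:
>
> **Initialization.** Set $\theta=1$ and $P=I$. For each pass below, draw $\Lambda$ independent standard Gaussian *tests* $g\in\mathbb R^K$, agent $k$ drawing $g_k$. Compute $(I-F)g$ for all tests, where $F$ is the product of $\lceil5\chi\rceil$ steps of (3).
>
> **Repeat the following pass while $\theta^2>1/V$:**
> 1. For each test of this pass, set $y=P(I-F)g$ and $x_k=\mathrm{clip}_1(8y_k/\theta)$.
> 2. Each token rests with probability $1/2$. Otherwise it picks one of these tests uniformly and draws a sign for it.
> 3. Run the $\Lambda$ recursions (4) in parallel for $\lceil C_1\Lambda^4T\rceil$ iterations, moving the tokens by (5).
> 4. Set $\theta^2\leftarrow(1-10^{-5}\Lambda^{-3/2})\theta^2$.

Here $C_1$ is an absolute constant. No agent stores $P$. Instead, the vector $(I-F)g$ of every later test is transported like a fluid. At the start of a pass, each agent divides its entry among the $2\Lambda+1$ token classes according to the probabilities in step 2. The parts then move deterministically in the proportions (5), which both ends of a link can compute, and are added up at the end of the pass.

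## IV. Averaging and Learning with Tokens

### A. Signed Splitting

Let $m=64\Lambda^2$. Let $J$ be the largest nonnegative integer with $m2^J\le\min(K,T)$, or $J=0$ if there is none. Put $V_j=32m2^j$.

Agent $v$ draws a height $b_v\in\{0,\dots,J\}$ with $\Pr(b_v\ge j)=2^{-j}$ and sets

$$\xi_{v,j}=2^j\mathbf 1[b_v\ge j]-2^{j+1}\mathbf 1[b_v\ge j+1],\qquad 0\le j\le J.\tag{7}$$

These weights satisfy

$$\sum_j\xi_{v,j}=1,\qquad \mathbb E\xi_{v,j}=\mathbf 1[j=J],\qquad\mathbb E\xi_{v,j}^2=2^j.\tag{8}$$

A value is thus written exactly as a sum of signed pieces. Heavy pieces are rare, so they can be spread widely at little cost. Light pieces are common, but have mean zero and need little spreading to cancel.

> **Algorithm 2: Averaging by stirring.**
>
> **Initialization.** Create $\Lambda$ *streams* for each index $n$. In each, agent $k$ holds $(s_k,q_k)=(d_{n,k},1)$. All streams share the calls to Stir, but use independent heights and token moves.
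>
> **Repeat the following sweep $\Lambda$ times.** Draw fresh heights. For $j=J,\dots,0$:
> 1. Split each existing token into two tokens of half its value.
> 2. Each agent $v$ with $b_v\ge j$ creates $m$ tokens of value $\xi_{v,j}(s_v,q_v)/m$, labeled by their stream.
> 3. Move all tokens by Stir($V_j$).
>
> At the end of the sweep, each agent replaces its pair by the sum of the tokens it holds in that stream, and deletes them.
>
> **Output.** For each $n$, agent $k$ returns $\hat d_{n,k}=s_k/q_k$ from the stream with the largest $q_k$.

### B. Variance-Reduced Learning

With $L,\nu,\kappa$ as in Assumption 1 below, set

$$B=\lceil\sqrt N\rceil,\qquad\alpha=\frac1{2\sqrt\kappa},\qquad\beta=\frac1{2B},\qquad\mu=\frac1{3L\alpha}.$$

Write $Q_n'$ for the derivative of $Q(\cdot\,;\gamma_n)$. Scores are estimated as $K$ times the output of Algorithm 2. As in [1], the agents share a random seed, used here for the batches and the coin in step 5.

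> **Algorithm 3: Learning from distributed features (agent $k$).**
>
> **Initialization.** Set $w_k=u_k=\psi_k=0$ and $\hat u_{n,k}=0$ for all $n$.
>
> **Repeat:**
> 1. $\bar w_k=\alpha\psi_k+\beta u_k+(1-\alpha-\beta)w_k$.
> 2. Draw a batch $\mathcal B$ of $B$ independent uniform indices. Obtain estimates $\hat z_{n,k}$ of $h_n^{\mathsf T}\bar w$ for $n\in\mathcal B$.
> 3. $\hat g_k=\frac1B\sum_{n\in\mathcal B}[Q_n'(\hat z_{n,k})-Q_n'(\hat u_{n,k})]h_{n,k}+\frac1N\sum_nQ_n'(\hat u_{n,k})h_{n,k}+\nabla r(\bar w_k)$.
> 4. $\psi_k^+=(\psi_k+\mu\nu\bar w_k-\mu\hat g_k)/(1+\mu\nu)$ and $w_k^+=\bar w_k+\alpha(\psi_k^+-\psi_k)$.
> 5. With probability $\beta+\alpha/2$, set $u_k^+=w_k$ and obtain new estimates $\hat u_{n,k}$ of all $N$ scores $h_n^{\mathsf T}u^+$. Otherwise set $u_k^+=u_k$.

## V. Algorithm Analysis

**Assumption 1 (Risk function).** Each $Q(\cdot\,;\gamma_n)$ is convex with an $L_Q$-Lipschitz derivative. The regularizer is convex with an $\eta$-Lipschitz gradient, and $R$ is $\nu$-strongly convex. We write $L=L_Q\max_n\|h_n\|^2+\eta$ and $\kappa=L/\nu$. The agents know $L$ and $\nu$.

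**Assumption 2 (Topology).** The matrices $A_i$ of Section II-A are fixed independently of the agents' random choices. The second largest eigenvalue of each is at most $1-1/\chi$, where $\chi\ge1$.

**Theorem 1 (Averaging).** *Under Assumption 2, for every $T\ge\chi$, Algorithm 2 takes $O(\Lambda^9T)$ iterations. With probability at least $1-\delta$, every message has $O(\Lambda^7(1+N/T))$ scalars and*

$$|\hat d_{n,k}-\bar d_n|\le\epsilon\max_\ell|d_{n,\ell}|\qquad\text{for all }n,k.$$

*For inputs in $[-1,1]$, rounding each scalar to $O(\Lambda^4)$ bits gives the same message bound and error at most $2\epsilon$, with probability at least $1-2\delta$.*

*Proof:* See Appendix A.

The choice $T=N+\chi$ gives messages of polylogarithmic length. The choice $T=\chi$ keeps the running time of consensus, up to logarithms, while shortening long messages by a factor of about $\chi$. In both cases the cost per link is $\tilde O(N+\chi)$.

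**Corollary 1 (Exact sums).** *Under Assumption 2, for integer inputs of magnitude at most $Z\ge1$, all agents obtain all $N$ sums exactly with probability at least $1-\delta$, within the bounds of Theorem 1 for $\epsilon=1/(3KZ)$.*

*Proof:* Round $K\hat d_{n,k}$ to the nearest integer. ∎

**Theorem 2 (Lower bound).** *For every $\chi\ge3$ there is a network with $K=\lfloor\chi\rfloor$ agents, satisfying Assumption 2, with the following property. Any protocol with $b$-bit messages that computes $N$ averages of inputs in $[-1,1]$ to error below $1/(2K)$, with probability at least $2/3$, needs at least $\max\{K-1,(N-1)/b\}$ iterations.*

*Proof:* See Appendix B.

**Theorem 3 (Learning).** *Under Assumptions 1 and 2, with the parameters in Appendix C, the following holds with probability at least $1-\delta$. Algorithm 3 returns $w$ with $\|w-w^\star\|^2\le\epsilon\|w^\star\|^2$ at a cost per link of*

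$$\tilde O\big(N+\sqrt{N\kappa}+\chi\sqrt\kappa\big)\tag{9}$$

*scalars. It can be run either in $\tilde O(\chi\sqrt\kappa)$ iterations, or with messages of polylogarithmic length in a number of iterations bounded by (9).*

*Proof:* See Appendix C.

When $N\ge\chi^2$, the bound (9) is $\tilde O(N+\sqrt{N\kappa})$. This is the number of scores that a single agent running Katyusha would evaluate, so the changing network costs only logarithmic factors.

**Remark.** The optimality claim concerns averaging; we do not prove that (9) is optimal among all protocols for (1). The constants and powers of $\Lambda$ are large and have not been optimized, and we report no simulations. Directed networks, and networks that react to the agents' random choices, are not covered.

## Appendix A: Proof of Theorem 1

### A. Supporting Lemmas and Proof Sketch

Lemma 1 is a Poincaré inequality for functions of small support, in which saturated links are charged linearly. Lemma 2 shows that the random state of (4) decomposes into such functions, and deduces that it flattens quickly. We then analyze Stir, the error in one sweep, and the message lengths.

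A probability is *negligible* if it is at most $(KNT\Lambda/\epsilon)^{O(1)}e^{-\Omega(\Lambda)}$, with absolute constants. For large $C$, all such probabilities below add to at most $\delta$. For a link $e=\{k,\ell\}$, write $a_e=a_{k\ell}$ and $\Delta_ef=|f(k)-f(\ell)|$.

**Lemma 1.** *Fix an iteration and a set $\mathcal E$ of links. Let $f\ge0$ exceed $t\ge0$ on at most $s\le4K/5$ agents. Then*

$$\|f\|^2\le3Kt^2+15\chi\sum_{e\notin\mathcal E}a_e(\Delta_ef)^2+3s\sum_{e\in\mathcal E}\Delta_e(f^2).$$

*Proof:* Let $\mathcal I$ be the union, over $\{k,\ell\}\in\mathcal E$, of the intervals between $f(k)$ and $f(\ell)$. Write $f=\min(f,t)+f_1+f_2$, where $f_1(k)$ and $f_2(k)$ are the lengths of $(t,f(k)]\setminus\mathcal I$ and $(t,f(k)]\cap\mathcal I$.

Both functions are supported on at most $s$ agents. By Cauchy–Schwarz, $\|Uf_1\|^2\le\frac45\|f_1\|^2$. Also $\Delta_ef_1=0$ on $\mathcal E$ and $\Delta_ef_1\le\Delta_ef$ elsewhere. The spectral gap therefore gives

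$$\|f_1\|^2\le5\|f_1-Uf_1\|^2\le5\chi\sum_{e\notin\mathcal E}a_e(\Delta_ef)^2.$$

Finally, $f_2(k)^2\le|\mathcal I|^2\le\int_{\mathcal I}2y\,dy\le\sum_{e\in\mathcal E}\Delta_e(f^2)$. Combining the three parts proves the claim. ∎

**Lemma 2.** *Let the initial state $x\in[-1,1]^K$ of (4) be an odd, $\sigma$-Lipschitz function of a standard Gaussian vector, and let $\bar x$ be the mean of its entries. There is an absolute constant $C_0$ such that, after at least $C_0\Lambda^4(\chi+\sigma^2/c)$ iterations:*

*(a) if $160\Lambda\sigma^2\le K$, then $\|x\|_\infty\le1/2$ except with probability $8K^2e^{-\Lambda/4}$;*

*(b) otherwise, $\|x-\bar x\mathbb 1\|_\infty\le2^{1-\Lambda}$ always.*

*Proof:* A step of (4) multiplies $x$ by a symmetric doubly-stochastic matrix with link weights $\omega_e=\min\{a_e/2,\,c/\Delta_ex\}$. Since clipping is monotone and 1-Lipschitz, the difference of two states is also multiplied by such a matrix, with link weights in $[0,a_e/2]$. The step is therefore odd and nonexpansive, preserves the sum, and does not increase $\|x\|_\infty$.

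We treat two situations together: case (a), and

(b′) $x\in[-1,1]^K$ is deterministic with zero sum.

The hypotheses of each persist from one iteration to the next. Define

$$z_k=e^{\Lambda x_k},\qquad Z_k=\mathbb Ez_k,\qquad\Phi=\sum_kZ_k,\qquad D_e=\mathbb E\Delta_ez.$$

*Step 1: decrease of $\Phi$.* The new $x_k$ is a convex combination of the old $x_k$ and the midpoints $(x_k+x_\ell)/2$, the latter with weights $2\omega_e$. By Jensen's inequality, $\sum_kz_k$ falls by at least $\sum_e2\omega_e(\Delta_e\sqrt z)^2$. We have

$$(\Delta_e\sqrt z)^2\ge\frac{(\Delta_ez)^2}{2(z_k+z_\ell)},\qquad
(\Delta_e\sqrt z)^2=\Delta_ez\,\tanh\frac{\Lambda\Delta_ex}4\ge\frac{\Delta_ez\,\Delta_ex}4,$$

where the last step uses $\Delta_ex\le2$ and $\Lambda\ge2$. Hence link $e$ contributes at least

$$\tfrac12\min\Big\{\frac{a_e(\Delta_ez)^2}{z_k+z_\ell},\;c\,\Delta_ez\Big\}.$$

Split the probability space according to which term is smaller. One of the two events carries at least half of $D_e$. Using Cauchy–Schwarz if it is the first, we obtain

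$$\Phi^+\le\Phi-G,\qquad G=\frac18\sum_e\min\Big\{\frac{a_eD_e^2}{Z_k+Z_\ell},\;cD_e\Big\}.\tag{10}$$

Let $\mathcal E$ be the set of links for which the second term in (10) is the smaller.

*Step 2: localization.* Let $\mathbb P_k$ be the law with density $z_k/Z_k$, and $\mathbb E_k$ its expectation. Let $\rho(k,\ell)$ be the total variation distance between $\mathbb P_k$ and $\mathbb P_\ell$. For $e=\{k,\ell\}$,

$$|Z_k-Z_\ell|\le D_e,\qquad\rho(k,\ell)\le\frac{D_e+|Z_k-Z_\ell|}{2\max(Z_k,Z_\ell)}\le\frac{D_e}{\max(Z_k,Z_\ell)}.\tag{11}$$

For each agent $v$, put

$$\pi_k(v)=\frac{e^{-12\Lambda\rho(v,k)}}{\sum_{v'}e^{-12\Lambda\rho(v',k)}},\qquad f_v(k)=\sqrt{Z_k\pi_k(v)}.$$

Then $\sum_v\|f_v\|^2=\Phi$. The triangle inequality gives $|\ln\pi_k(v)-\ln\pi_\ell(v)|\le24\Lambda\rho(k,\ell)$. Consequently,

$$\sum_v|\pi_k(v)-\pi_\ell(v)|\le48\Lambda\rho(k,\ell),\qquad
\sum_v\big(\sqrt{\pi_k(v)}-\sqrt{\pi_\ell(v)}\big)^2\le288\Lambda^2\rho(k,\ell)^2.$$

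Together with (11), these bounds give

$$\sum_v\Delta_e(f_v^2)\le O(\Lambda)D_e,\qquad\sum_v(\Delta_ef_v)^2\le O(\Lambda^2)\frac{D_e^2}{Z_k+Z_\ell}.\tag{12}$$

*Step 3: each $f_v$ is large on few agents.* Suppose $f_v(k)^2>e^{\Lambda/4}$. Then $Z_k>e^{\Lambda/4}$.

In situation (b′) this means $x_k>1/4$. Since $x\ge-1$ has zero sum, at most $s=4K/5$ agents qualify.

In case (a), we have $Z_k\le e^\Lambda$ and $\pi_k(v)\le e^{-12\Lambda\rho(v,k)}$, so $\rho(v,k)<1/16$. Convexity of $t\mapsto\ln\mathbb Ee^{tx_k}$ gives $\mathbb E_kx_k\ge\Lambda^{-1}\ln Z_k>1/4$. Therefore

$$\mathbb E_vx_k\ge\mathbb E_kx_k-2\rho(v,k)>1/8.$$

On the other hand, $x$ is odd, so $\mathbb Ex=0$. Hence $Z_v\ge1$, and $\mathbb P_v$ has density at most $e^\Lambda$. A centered $l$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb Ee^Y\le e^{l^2/2}$ [24, Thm. 5.5]. For every $t\in\mathbb R^K$, it follows that

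$$e^{t^{\mathsf T}\mathbb E_vx}\le\mathbb E_ve^{t^{\mathsf T}x}\le e^{\Lambda+\sigma^2\|t\|^2/2}.$$

Taking $t=\mathbb E_vx/\sigma^2$ gives $\|\mathbb E_vx\|^2\le2\Lambda\sigma^2$. Thus at most $s=128\Lambda\sigma^2\le4K/5$ agents qualify.

*Step 4: conclusion.* Apply Lemma 1 to each $f_v$ with threshold $e^{\Lambda/8}$, sum over $v$, and use (12):

$$\Phi\le3K^2e^{\Lambda/4}+\tau G,\qquad\tau=O(\Lambda^2\chi+\Lambda s/c).$$

By (10), the excess of $\Phi$ over $3K^2e^{\Lambda/4}$ contracts by the factor $1-1/\tau$ at each iteration. Initially $\Phi\le Ke^\Lambda$, so after $\lceil\Lambda\tau\rceil$ iterations $\Phi\le4K^2e^{\Lambda/4}$. Markov's inequality, applied to $x$ and to $-x$, gives

$$\Pr(\|x\|_\infty>1/2)\le8K^2e^{-\Lambda/4}.$$

This proves (a). In situation (b′) the right side is below one, so $\|x\|_\infty\le1/2$ holds with certainty.

For (b), condition on the initial state. If $\|x-\bar x\mathbb 1\|_\infty\le H\le2$, then $(x-\bar x\mathbb 1)/H$ obeys (4) with capacity $c/H\ge c/2$ and is in situation (b′). The bound $H$ is therefore halved in $O(\Lambda^3\chi+\Lambda^2K/c)$ iterations. Repeat this $\Lambda$ times and use $K<160\Lambda\sigma^2$. ∎

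### B. Analysis of Stirring

**Lemma 3.** *For $1\le V\le e^\Lambda$, Stir($V$) takes $O(\Lambda^{6.5}T)$ iterations and sends $O(\Lambda^{4.5})$ scalars per message besides tokens. Given the tests, tokens move independently according to a doubly-stochastic matrix $P$. Moreover:*

*(i) for each directed link and iteration, the probabilities that a token starting at $v$ is transmitted there sum, over $v$, to at most $V/T$;*

*(ii) except with negligible probability, every row $p_k$ of $P-U$ satisfies $\|p_k\|^2\le1/V$. If $V\ge T$, also $\|p_k\|^2\le1/(16K)$.*

*Proof:* If $V\ge T$, then $\|P-U\|\le e^{-\Lambda}$ and the sum in (i) is $a_e/2\le1$. So assume $V<T$.

There are $O(\Lambda^{2.5})$ passes and $O(\Lambda^{3.5})$ tests, each transported in $O(\Lambda)$ classes. This gives the stated counts. Double stochasticity and (i) follow from Section III-A, applied pass by pass.

For (ii), we show that each pass maintains $\max_k\|p_k\|\le\theta$, which holds initially. Condition on the tests of earlier passes. They determine $P$, and the current tests are independent of them.

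We have $y_k=p_k^{\mathsf T}(I-F)g$ and $\sum_ky_k=0$. Since $\|F-U\|\le0.1$, the map $(I-F)^{\mathsf T}$ changes the norm of a zero-sum vector by a factor in $[0.9,1.1]$. Gaussian tail bounds show that, except with negligible probability, all current tests satisfy

$$|y_k|\le\sqrt\Lambda\,\theta,\qquad|y_k-y_\ell|\le\sqrt\Lambda\,\|p_k-p_\ell\|\qquad\text{for all }k,\ell.\tag{13}$$

If $\|p_k\|\ge\theta/2$, each test has $|y_k|\ge\theta/4$ with probability at least $1/2$. By Hoeffding's inequality, we may assume that at least a quarter of the tests do, for every such $k$.

The initial state $x$ is an odd function of $g$ with Lipschitz constant at most $\sigma=9/\theta$, and $\sigma^2/c\le81T$. So Lemma 2 applies with $C_1=82C_0$. We claim that at the end of the pass,

$$(1\pm x_k)/2\ge1/(70\sqrt\Lambda)\qquad\text{for all }k.\tag{14}$$

In case (a) this is immediate, except with negligible probability. In case (b), $y$ has zero sum and obeys (13), so at least a fraction $1/(17\sqrt\Lambda)$ of the agents have $y_k\le\theta/16$. These start with $(1-x_k)/2\ge1/4$. Hence $(1-\bar x)/2\ge1/(68\sqrt\Lambda)$, and Lemma 2(b) gives (14) for the minus sign. The plus sign is symmetric.

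Let $W$ be the transition matrix of a non-resting token in this pass. The new rows are $p_k^+=\sum_\ell W(k,\ell)(p_k+p_\ell)/2$. If $\|p_k\|<\theta/2$, then $\|p_k^+\|\le3\theta/4$. Otherwise, Jensen's inequality and the parallelogram law give

$$\|p_k^+\|^2\le\theta^2-\frac14\sum_\ell W(k,\ell)\|p_k-p_\ell\|^2.\tag{15}$$

Consider a test with $y_k\ge\theta/4$. Its negative tokens start only at agents $\ell$ with $y_\ell<\theta/8$. By (13), these agents satisfy $\|p_k-p_\ell\|^2\ge\theta^2/(64\Lambda)$. By (14), they carry weight at least $1/(70\sqrt\Lambda)$ in row $k$ of that test's transition matrix. Tests with $y_k\le-\theta/4$ are symmetric. The subtracted term in (15) is therefore at least

$$\frac14\cdot\frac14\cdot\frac1{70\sqrt\Lambda}\cdot\frac{\theta^2}{64\Lambda}\ge10^{-5}\Lambda^{-3/2}\theta^2.\qquad∎$$

Algorithm 2 calls Stir at most $\Lambda(J+1)\le\Lambda^2$ times, which proves the iteration bound. From now on, condition on all tests and assume that (ii) holds in every call.

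### C. Error Recursion

Fix a stream and a sweep. Let $P_j$ be the matrix of level $j$, and let $\Gamma_j=P_0P_1\cdots P_j$. The rows of $\Gamma_j$ are convex combinations of the rows of $P_j$. Since $V_J\ge16\min(K,T)$, Lemma 3 gives

$$\|\Gamma_j(k,\cdot)\|^2\le\frac1K+\frac1{V_j},\qquad\|(\Gamma_J-U)(k,\cdot)\|^2\le\frac1{16K}.\tag{16}$$

The $m$ tokens that $v$ would create at level $j$ have $m2^j$ final descendants. Let $\Pi_{v,j}(k)$ be the fraction of them ending at $k$. It is independent of $b_v$ and has mean $\Gamma_j(k,v)$. The sweep multiplies both $s$ and $q$ by the random matrix

$$S(k,v)=\sum_j\xi_{v,j}\Pi_{v,j}(k).$$

Its columns are independent. By (8), each column sums to exactly one, and $\mathbb ES=\Gamma_J$. We claim that

$$\sum_v\operatorname{Var}S(k,v)\le1/16\qquad\text{for every }k.\tag{17}$$

If $J=0$, the sum is at most $\sum_v\Gamma_0(k,v)/m=1/m$. Otherwise $m2^J\le K$, and (16) gives $\|\Gamma_l(k,\cdot)\|^2\le2/(m2^l)$ for $l\le J$.

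Now $\mathbb E\Pi_{v,j}(k)^2$ is the probability that two independently chosen descendants both end at $k$. We sum this probability over $v$, distinguishing three cases.

- They descend from different initial tokens. This contributes at most $\|\Gamma_j(k,\cdot)\|^2$.
- Their ancestors separate at the start of level $l<j$. This has probability $2^{l-j}/m$. Since $P_{l+1}\cdots P_j$ has unit row sums, it contributes $2^{l-j}\|\Gamma_l(k,\cdot)\|^2/m$.
- They are the same token. This contributes $2^{-j}/m$.

Hence $\sum_v\mathbb E\Pi_{v,j}(k)^2\le(3+2j/m)/(m2^j)\le4/(m2^j)$. By Cauchy–Schwarz and (8),

$$\sum_v\mathbb ES(k,v)^2\le(J+1)\sum_{j=0}^J2^j\frac4{m2^j}=\frac{4(J+1)^2}m\le\frac1{16},$$

which proves (17).

The error vector $e=s-\bar d_nq$ always has zero sum, and is independent of the next matrix $S$. By (16) and (17),

$$\mathbb E(Se)_k^2=\mathbb E\big((\Gamma_J-U)e\big)_k^2+\sum_v\operatorname{Var}S(k,v)\,\mathbb Ee_v^2\le\frac18\max_v\mathbb Ee_v^2.\tag{18}$$

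Let $d_{\max}=\max_\ell|d_{n,\ell}|$. After $\Lambda$ sweeps, $\mathbb Ee_k^2\le4\cdot8^{-\Lambda}d_{\max}^2$. Except with negligible probability, $|e_k|\le\epsilon d_{\max}/2$ for all agents and streams.

Next let $\varsigma^2=\max_k\mathbb E(q_k-1)^2$, which is initially zero. The vector $q-\mathbb 1$ has zero sum, so the same decomposition gives

$$(\varsigma^+)^2\le\frac{\varsigma^2+(1+\varsigma)^2}{16}.$$

By induction $\varsigma^2\le1/8$, and therefore $\Pr(q_k<1/2)\le1/2$. The $\Lambda$ streams of an index are independent, so the selected stream has $q_k\ge1/2$ except with probability $2^{-\Lambda}$. Then $|s_k/q_k-\bar d_n|=|e_k|/q_k\le\epsilon d_{\max}$.

### D. Message Length

Fix a directed link and an iteration within level $j$ of a sweep. Let $X$ be the number of tokens transmitted there.

By double stochasticity, each agent starts this level with $(J-j+1)m2^{-j}$ tokens per stream in expectation. Lemma 3(i) gives

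$$\mathbb EX\le N\Lambda\cdot\Lambda m2^{-j}\cdot V_j/T=O(\Lambda^6N/T).$$

Reveal the heights, and then the moves at levels $J,J-1,\dots,j$. This takes at most $\Lambda+1$ stages. Given the earlier stages, the new conditional expectation of $X$ is a nonnegative constant plus a sum of independent nonnegative terms, one per revealed height or token.

In the last stage these terms are indicators. In earlier stages, a term accounts for at most $2m2^{J-j}$ tokens of level $j$, each transmitted with conditional probability at most $V_j/T$. Since $2^J\le T$, every term is at most $64m^2$.

By Bernstein's inequality, except with probability $e^{-\Lambda}$, a stage multiplies the conditional expectation by at most $1+1/\Lambda$ and adds $O(m^2\Lambda^2)$. Thus

$$X=O(\mathbb EX+m^2\Lambda^3)=O(\Lambda^6N/T+\Lambda^7).$$

A union bound over links and iterations completes the proof for exact scalars.

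### E. Word Length

Round the transmitted state variables to multiples of $\zeta$, keeping $x$ in $[-1,1]^K$, and compare with the exact run on the same tests. Except with negligible probability, all test values are at most $e^\Lambda$ in magnitude.

Suppose the test values of the two runs differ by at most $\zeta'\ge\zeta$ at the start of a pass. Since (4) is nonexpansive, the states $x$ differ by at most $\Delta=e^{O(\Lambda)}\zeta'$ throughout the pass.

The probabilities (5) and (6) are at most one and have 1-Lipschitz numerators. They therefore change by $O(\Delta/(1\pm x_k))$. In the exact run, a given token is at $k$ with sign $\pm$ with probability at most $(1\pm x_k)/2$. Summing over links and iterations, the law of its route and offers changes by at most $e^{O(\Lambda)}\zeta'$ in total variation. The test values at the end of the pass obey a bound of the same form.

Over the $O(\Lambda^{2.5})$ passes of a call, errors thus grow by at most $e^{O(\Lambda^{3.5})}$, and each call uses fresh tests. There are $e^{O(\Lambda)}$ tokens in all. With $\ln(1/\zeta)$ a large multiple of $\Lambda^4$, the runs can be coupled so that all routes and offers agree, except with negligible probability.

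Finally, a sweep amplifies the $\ell_1$ norm of token values, and of their errors, by at most $\max_v\sum_j|\xi_{v,j}|\le2K$. The total amplification is $e^{O(\Lambda^2)}$, so $O(\Lambda^4)$ bits per scalar suffice. ∎

## Appendix B: Proof of Theorem 2

We use stars with a moving center, as in [8]. The center cycles through agents $2,3,\dots,K$, and each link has weight $1/K$. The eigenvalues of $A_i$ are $1$, $1-1/K$, and $0$, so Assumption 2 holds.

Give agent 1 a uniform input in $\{0,1\}^N$ and give all other agents zero. A correct output at agent $K$ determines this input.

By induction, after $i\le K-2$ iterations only agents $1,\dots,i+1$ depend on the input. So at least $K-1$ iterations are needed.

Agent 1 is always a leaf, so it sends $bi$ bits in $i$ iterations. For fixed random choices, the output of agent $K$ then takes at most $2^{bi}$ values. The success probability is at most $2^{bi-N}$, which forces $bi\ge N-1$. ∎

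## Appendix C: Proof of Theorem 3

Run $I_0=\lceil8\sqrt\kappa\ln(32\kappa/(\epsilon\delta))\rceil$ steps. Call Algorithm 2 with accuracy $\epsilon'=\sqrt{\epsilon\delta}/(100\kappa K)$ and failure probability $\delta/(8I_0)$. For the analysis, replace the output of any failed call by the exact scores. This changes the run with probability at most $\delta/4$.

The argument follows [21], [22], with an added error term. Write $\hat g=g+e$, where $g$ uses exact scores. By Theorem 1 and Assumption 1,

$$\|e\|\le\zeta\max(\|\bar w\|,\|u\|),\qquad\zeta=3LK\epsilon'=0.03\,\nu\sqrt{\epsilon\delta}.\tag{19}$$

Let $D=R(u)-R(\bar w)-\nabla R(\bar w)^{\mathsf T}(u-\bar w)$. Each regularized sample loss is convex and $L$-smooth. Hence, conditionally on the past, $\mathbb Eg=\nabla R(\bar w)$ and $\mathbb E\|g-\nabla R(\bar w)\|^2\le2LD/B$. Smoothness and Young's inequality give

$$\mathbb ER(w^+)\le R(\bar w)+\beta D+\alpha\,\mathbb E\Big[g^{\mathsf T}(\psi^+-\psi)+\frac1{2\mu}\|\psi^+-\psi\|^2\Big].\tag{20}$$

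The point $\psi^+$ minimizes $t\mapsto\hat g^{\mathsf T}t+\frac\nu2\|t-\bar w\|^2+\frac1{2\mu}\|t-\psi\|^2$. Therefore

$$\hat g^{\mathsf T}(\psi^+-w^\star)+\frac{\|\psi^+-\psi\|^2}{2\mu}\le\frac\nu2\|w^\star-\bar w\|^2+\frac{\|\psi-w^\star\|^2-(1+\mu\nu)\|\psi^+-w^\star\|^2}{2\mu}.\tag{21}$$

The definition of $\bar w$ gives

$$\alpha(w^\star-\psi)-\beta(u-\bar w)=\alpha(w^\star-\bar w)+(1-\alpha-\beta)(w-\bar w).$$

By strong convexity, it follows that

$$R(\bar w)+\beta D+\alpha\nabla R(\bar w)^{\mathsf T}(w^\star-\psi)+\frac{\alpha\nu}2\|w^\star-\bar w\|^2\le\alpha R(w^\star)+\beta R(u)+(1-\alpha-\beta)R(w).\tag{22}$$

Put $Y=R(w)-R(w^\star)$, $Y_u=R(u)-R(w^\star)$, and $Z=\frac{3\nu}8\|\psi-w^\star\|^2$. Note that $\alpha/(2\mu)=3\nu/8$, that $\mu\nu=4\alpha/3$, and that $e^{\mathsf T}(w^\star-\psi^+)\le Z^+/3+2\|e\|^2/\nu$. Combining (20)–(22),

$$\mathbb E[Y^++(1+\alpha)Z^+]\le(1-\alpha-\beta)Y+\beta Y_u+Z+2\alpha\mathbb E\|e\|^2/\nu.$$

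Step 5 gives $\mathbb EY_u^+=(1-\beta-\alpha/2)Y_u+(\beta+\alpha/2)Y$. So $\Psi=Y+Y_u+(1+\alpha)Z$ satisfies

$$\mathbb E\Psi^+\le(1-\alpha/2)\Psi+2\alpha\mathbb E\|e\|^2/\nu.$$

The points $w,u,\psi,\bar w$ all lie within squared distance $3\Psi/\nu$ of $w^\star$. By (19), $\|e\|^2\le2\zeta^2(\|w^\star\|^2+3\Psi/\nu)$, and hence

$$\mathbb E\Psi^+\le(1-\alpha/4)\Psi+4\alpha\zeta^2\|w^\star\|^2/\nu.$$

Initially $\Psi\le2L\|w^\star\|^2$. After $I_0$ steps,

$$\mathbb E\|w-w^\star\|^2\le\big(4\kappa e^{-\alpha I_0/4}+32\zeta^2/\nu^2\big)\|w^\star\|^2\le\frac{\epsilon\delta}4\|w^\star\|^2.$$

Markov's inequality gives the accuracy claim with a further failure probability of $\delta/4$.

There are $I_0$ calls with $B$ scores. By Chernoff's bound, except with probability $\delta/4$, there are $\tilde O(1+\sqrt{\kappa/N})$ calls with $N$ scores. A call with $N'$ scores costs $\tilde O(N'+\chi)$ per link, whether it uses $T=\chi$ or $T=N'+\chi$. Summing over the calls gives (9), and the two choices of $T$ give the two implementations. ∎
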